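# Resonance and undamped waves in passive dendrites induced by arbitrarily small ionic driving forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dendritic resonance is normally attributed to voltage-gated channels. Here we study cables whose channels are rigid pores, described by the quasi-one-dimensional Poisson–Nernst–Planck equations with unrestricted smooth profiles of cross-section, fixed charge and ionic diffusivities. At thermodynamic equilibrium such a cable is a low-pass filter. Any departure from equilibrium, however small, removes this restriction. With three or more ion species, there are linearly stable cables whose propagation distance is arbitrarily large near any prescribed frequency. With four or more, membranes that are stable under voltage clamp approximate, on any bounded frequency band, every continuous admittance that is nonnegative at zero frequency. A negative value at zero frequency requires a driving force above $k_BT\ln(2+\sqrt5)$, and this constant is sharp. At typical neuronal concentrations of Ca, Na, K and Cl, every stable linearized Hodgkin–Huxley cable is a limit of stable passive cables.

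---

Cable theory explains how voltage spreads along a dendrite [1]. If the membrane is a capacitor with a leak, signals decay exponentially with distance, and higher frequencies decay faster. Many neurons instead favour a band of frequencies [2]. The accepted explanation is voltage gating, which after linearization gives the quasi-active cable [3].

Several authors have refined the passive theory by following the motion of the ions [4,5]. Lazarevich and Kazantsev [6] attached a relaxing cloud of excess charge to each channel and arrived at

$$V_T+V=V_{XX}+\gamma\,(V_{TXX}-V_{TT}).\tag{1}$$

They proposed that a dendrite without active channels may resonate as if it had them. Their relaxation law is phenomenological, however, and the modes for which they find a divergent propagation distance decay in time. This leaves open whether the equations of electrodiffusion support the proposal, and how far it goes.

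Earlier studies of the electrodiffusive response concern particular structures. Cole [7] examined electrodiffusion as a model of the squid axon, and Mackey [8] found inductive reactance in a one-ion constant-field model. Song, Khoo and Bazant [9] computed the impedance of a uniformly charged medium under bias. Kamsma *et al.* [10] obtained spikes numerically from a reduced model of conical pores connected to batteries of 0.5–1 V. For two carriers, rigorous work gives uniqueness and stability under smallness conditions [11], as well as structural properties and multiplicity of steady states [12]. We know of no description of all the responses that are possible at a given driving force.

In this Letter we give such a description for unbranched pores with unrestricted profiles, between baths of fixed composition. Away from equilibrium, and with at least four species, the only possible constraint on a bounded band is a sign at zero frequency (Theorem 1). Three species suffice for a divergent propagation distance and for undamped waves (Theorem 2). A sharp bound on the static overpotential shows how much driving force is needed to lift the sign constraint (Theorem 3). In a typical neuronal electrolyte, stable passive cables approximate every stable quasi-active cable, including (1) (Theorem 4).

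We begin with the model. Potentials are measured in units of $k_BT/e$, and the permittivity is 1. There are $N$ permeant species with valences $z_k\ne0$, and both signs occur. A pore occupies $0\le x\le\ell$, with the cytoplasm at $x=0$. Its cross-section $h(x)>0$, diffusivities $D_k(x)>0$ and fixed charge $Q(x)$ are smooth, and depend on neither time nor voltage. The ions obey the standard channel equations [13]

$$h\,\partial_Tc_k+\partial_xJ_k=0,\qquad J_k=-hD_k(\partial_xc_k+z_kc_k\partial_x\phi),\qquad-\partial_x(h\,\partial_x\phi)=h\Big(Q+\sum_kz_kc_k\Big).\tag{2}$$

The boundary values are $c_k=c_k^{\rm in}>0$, $\phi=V$ at $x=0$, and $c_k=c_k^{\rm out}>0$, $\phi=0$ at $x=\ell$. Impermeant ions keep the baths neutral. The total current $I=\sum z_kJ_k-h\,\partial_T\partial_x\phi$ does not depend on $x$. Finitely many types of pore $\mathcal P$, with densities $n_{\mathcal P}\ge0$, give the cable equation

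$$V_{XX}=CV_T+\sum_{\mathcal P}n_{\mathcal P}I_{\mathcal P},\tag{3}$$

where $C>0$ is fixed.

Fix a resting potential $V_0$. Each pore is considered together with a steady state at $V=V_0$. Put $u_k=c_ke^{z_k\phi}$ and $r_k=e^{z_k\phi}/(hD_k)$. Then

$$u_k'=-J_kr_k,\qquad J_k=\frac{u_k^0-u_k^1}{R_k},\qquad R_k=\int_0^\ell r_k\,dx,\tag{4}$$

where $u_k^0=u_k(0)=c_k^{\rm in}e^{z_kV_0}$ and $u_k^1=u_k(\ell)=c_k^{\rm out}$. The *driving forces* are

$$a_k=\ln(u_k^0/u_k^1)=z_k(V_0-E_k),\qquad a=\max_k|a_k|,$$

where $E_k$ are the Nernst potentials. The current $z_kJ_k$ has the sign of $V_0-E_k$. The net resting current can therefore vanish in only two situations: at *equilibrium*, where $a=0$, and in a *driven* electrolyte, where $\min E_k<V_0<\max E_k$.

Now perturb $V,\phi,u_k,J_k$ by $e^{sT}$ times $v,\ \psi,\ z_ku_kp_k,\ z_kj_k$. With $b=1/h$, the linearization of (2) is

$$\begin{aligned}(u_kp_k)'&=-r_k(j_k+J_k\psi),&\qquad j_k'&=-s\,hc_k(p_k-\psi),\\ \psi'&=-bf,& f'&=\sum_kz_k^2hc_k(p_k-\psi),\end{aligned}\tag{5}$$

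with $p_k=\psi=v$ at $x=0$ and $p_k=\psi=0$ at $x=\ell$.

Let $\mathbb H=\{\operatorname{Re}s\ge0\}$. A pore is *stable* (under voltage clamp) if (5) with $v=0$ has only the zero solution for every $s\in\mathbb H$. Its admittance is $Y(s)=\sum z_k^2j_k+sf$, computed with $v=1$. A *passive membrane* consists of stable pores whose resting currents, weighted by the densities, add up to zero. The dispersion relation of (3) for modes $e^{sT-iqX}$ is

$$\mathcal Y(s)+q^2=0,\qquad \mathcal Y(s)=Cs+\sum_{\mathcal P}n_{\mathcal P}Y_{\mathcal P}(s).$$

We call $s\in\mathbb H$ a *root* if $\mathcal Y(s)\in(-\infty,0]$, and call the cable *stable* if it has no roots. In a stable cable, a sustained signal of frequency $\omega$ has propagation distance

$$L(\omega)=1/\operatorname{Re}\sqrt{\mathcal Y(i\omega)}.$$

Equation (1) corresponds to $\mathcal Y=s+1/(1+\gamma s)$, for which $L$ is finite at every frequency.

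An energy identity shows where resonance must come from. Put $y_k=j_k-J_k(p_k-\psi)$, so that $u_kp_k'=-r_ky_k$. Integrating the derivative of $\sum z_k^2j_k\bar p_k+sf\bar\psi$ gives

$$\Big(\sum z_k^2j_k+sf\Big)\bar v=s\mathcal E+\mathcal D-\Xi,\tag{6}$$

where

$$\mathcal E=\int\Big(b|f|^2+\sum z_k^2hc_k|p_k-\psi|^2\Big),\qquad\mathcal D=\sum z_k^2\int\frac{r_k|y_k|^2}{u_k},\qquad\Xi=\sum z_k^2J_k\int(p_k-\psi)\bar p_k'.$$

At equilibrium $\Xi=0$. Then $\mathcal Y$ and $\sqrt{\mathcal Y}$ are holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and map the upper half-plane into itself. Every such function has the form $A_0+A_1s+\int_0^\infty s(s+\lambda)^{-1}d\mu(\lambda)$ with $A_0,A_1,\mu\ge0$ [14, Theorem 6.2]. Its real part at $s=i\omega$ is nondecreasing in $\omega\geq0$. Thus **at equilibrium $L(\omega)$ never increases with frequency, whatever the charge inhomogeneities**. This is the classical behaviour of an RC network.

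To construct pores away from equilibrium, we first allow degenerate coefficients. A *design* consists of bounded measurable functions $r_k,b,h\ge0$ and $\phi$, with $R_k>0$ and $\int b>0$. We define $J_k,u_k$ by (4) and put $c_k=u_ke^{-z_k\phi}$. Equations (5) and (6), stability and the admittance then keep their meaning. The next lemma recovers the fixed charge from the potential, a device familiar from semiconductor design [15].

**Lemma 1.** *Let finitely many stable designs be given. Each can be approximated by stable pores with the same fluxes $J_k$. The admittances converge locally uniformly in $\mathbb H$, and the solutions of (5) converge uniformly after a change of coordinate. All membranes made from these approximating pores, with any densities, have their roots in one bounded set.*

*Proof.* Approximate $r_k,b,h,\phi$ boundedly and almost everywhere by smooth functions. Take $r_k,b,h$ positive, keep $R_k$ unchanged, and require $\phi(0)=V_0$ and $\phi(\ell)=0$. The substitution $d\tilde x=\sqrt{bh}\,dx$, with $r_k,b,h$ transformed as densities, preserves (4) and (5) and makes $bh=1$. Define $D_k=e^{z_k\phi}/(hr_k)$, and define $Q$ by Poisson's equation. This gives a pore with an exact steady state.

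In the original coordinate, the coefficients of the linear system (5) converge in $L^1$. Its fundamental matrices therefore converge uniformly in $x$ and locally uniformly in $s$. This gives unique solvability and convergence on compact subsets of $\mathbb H$.

It remains to exclude large $s$. Below, $M$ denotes constants depending only on the baths, on $R_k$ and on a bound for $\int b$. By Cauchy–Schwarz,

$$\|p_k\|_\infty\le\|p_k'\|_1\le M\mathcal D^{1/2},\qquad|v|\le\|\psi\|_\infty\le M\mathcal E^{1/2}.$$

Since $\operatorname{Re}\int p_k\bar p_k'=-|v|^2/2$, we obtain

$$|\operatorname{Re}\Xi|\le M(\mathcal E+\sqrt{\mathcal D\mathcal E}),\qquad|\Xi|\le M(\mathcal D+\mathcal E).$$

At a root, take $v=1$, sum (6) with the densities, and include $C$ in $\mathcal E$. The same bounds hold for the sums, and $q^2+s\mathcal E+\mathcal D=\Xi$. A solution with $v=0$ in a single pore satisfies this equation with $q=0$. In both cases the real part gives $q^2+\mathcal D\le M\mathcal E$, and hence $|s|\mathcal E\le M\mathcal E$. If $\mathcal E=0$, then $\mathcal D=0$ and the solution vanishes. Otherwise $|s|\le M$. ∎

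Our designs are concatenations of three elements, as in equivalent circuits for drift and diffusion [16]. On each element just one of $r_k,b,h$ is nonzero, and its integral $R$ is the *strength*. Let brackets denote the change across an element. Equation (5) gives:

- in a *$k$-barrier* ($r_k\neq0$), $[u_kp_k]=-R(j_k+J_k\psi)$;
- in a *gap* ($b\ne0$), $[\psi]=-Rf$;
- in a *chamber* ($h\ne0$, $\phi$ constant), $[j_k]=-sRc_k(p_k-\psi)$ and $[f]=R\sum z_k^2c_k(p_k-\psi)$.

The other unknowns do not change. For continuous functions on $\mathbb H$ we use the norm

$$\|F\|=\sup_{s\in\mathbb H}\frac{|F(s)|}{1+|s|}.$$

Consider the sums $\sum n_{\mathcal P}Y_{\mathcal P}$ of finite norm, formed from stable designs with zero net resting current. Their closure is a convex cone, which we denote by $\mathcal K$.

The main idea is that a single pore can contain a filter, built from species that carry almost no current. The filter controls the barrier seen by one driven species. Number the species so that $a_1\ne0$. Species 1 will carry the current, and species 2 will serve as ground. The others are called *free*.

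Put $\hat u_2=u_2^1$ and $\hat u_k=u_k^0$ for $k\neq2$. A chamber potential $\phi$ defines positive weights

$$w_k=\frac{z_k^2\hat u_ke^{-z_k\phi}}{\sum_l z_l^2\hat u_le^{-z_l\phi}}.$$

A *state* is a list $(\psi,p_3,\dots,p_N)$ of functions of $s$, supplemented by $p_1=1$ and $p_2=0$. Consider the operations

$$\mathsf A_w:\ \psi\mapsto\sum_kw_kp_k,\qquad\qquad\mathsf R_{k,\tau}:\ p_k\mapsto\psi+\frac{p_k-\psi}{1+s\tau}\quad(k\ge3,\ \tau>0).$$

A state is *reachable* if it is a norm limit of states obtained from $(1,\dots,1)$ by finitely many operations. The operations are continuous, so they preserve reachability.

**Lemma 2.** *In a driven electrolyte there is a constant $\eta>-1$, nonzero and with the sign of $a_1$, such that $1+\eta(1-\psi)\in\mathcal K$ for every reachable state.*

*Proof.* Since $\mathcal K$ is closed, it suffices to treat a sequence of $n$ operations. For the same reason we may replace $\mathsf A_w$ by $\psi\mapsto(\psi+\Lambda\sum w_kp_k)/(1+\Lambda)$ with $\Lambda$ large. For small $\epsilon$, place the following elements from left to right.

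1. A 2-barrier of strength $\epsilon^{-n-1}$.
2. One stage for each operation $l=1,\dots,n$. For $\mathsf R_{k,\tau}$, take a $k$-barrier of strength $\epsilon^{-l}$, then a chamber of strength $\tau\epsilon^l$ with $\phi=0$. For $\mathsf A_w$, take a gap of strength $\epsilon^{-l}$, then a chamber with the potential that defines $w$ and strength $\Lambda\epsilon^l/\sum z_k^2\hat u_ke^{-z_k\phi}$.
3. A 1-barrier of strength 1.
4. A barrier for each free species and a final gap, all of strength $\epsilon^{-n-1}$.

For $k\ge2$ we have $J_k=O(\epsilon^{n+1})$. Throughout the stages, $u_k=\hat u_k+O(\epsilon)$, $p_1=v$ and $p_2=0$. Each stage introduces one unknown, the new value of $p_k$ or of $\psi$. These $n$ values and $v$ determine the whole solution of (5).

There is one equation for each stage. The flux $j_k$ in its barrier, plus the jumps in the following chambers, must equal the flux in the next $k$-barrier. The same applies to $f$ between consecutive gaps. The contribution of later elements is smaller by at least a factor $\epsilon$. After division by $\epsilon^l$, the equations become

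$$p_k^{\rm old}-p_k^{\rm new}=s\tau(p_k^{\rm new}-\psi)+O(\epsilon)(1+|s|),$$

$$\psi^{\rm new}-\psi^{\rm old}=\Lambda\sum_kw_k(p_k-\psi^{\rm new})+O(\epsilon).$$

The errors are linear forms in $v$ and the unknowns, with coefficients of the stated size.

Divide these equations by $1+s\tau$ and $1+\Lambda$, respectively. The matrix of the system is then an $O(\epsilon)$ perturbation of a unit triangular matrix with bounded entries, uniformly in $\mathbb H$. Hence the design is stable for small $\epsilon$. For $v=1$, the unknowns converge uniformly to the values produced by the operations.

Evaluating the current at $x=\ell$ gives

$$Y=z_1^2\big[u_1^1+(u_1^0-u_1^1)(1-\psi)\big]+O(\epsilon)(1+|s|).$$

The resting current is $z_1(u_1^0-u_1^1)+O(\epsilon)$. Because the electrolyte is driven, some other species carries current of the opposite sign. Add the design with $n=0$ for that species, at the density that cancels the resting current. Its contribution to the admittance tends in norm to a positive constant, independent of the operations. Normalizing the limit proves the lemma. The bound $\eta>-1$ follows from $u_1^0>0$. ∎

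We can now describe the attainable frequency responses.

**Theorem 1.** *Let the electrolyte be driven, with $N\ge4$, and let $\Omega>0$. Every continuous $F:[0,\Omega]\to\mathbb C$ with $F(0)\ge0$ is a uniform limit of admittances $\mathcal Y(i\omega)$ of passive membranes.*

No lower bound on the driving force is required. The pores are stable, but the theorem does not assert stability of the unclamped cable. Theorems 2 and 4 address that question.

The proof draws on two known ideas. An RC network can have a voltage gain above one [17]. Positive combinations of powers can be dense, as Feldman and McGuire showed by duality on intervals of the real line [18].

*Proof.* Let $S$ be either the set of species of largest valence or the set of species of smallest valence. We can choose it so that its complement contains at least two species, one of them with $a_k\ne0$. Indeed, the two candidate sets are disjoint, and at least two species have $a_k\neq0$. If one candidate has $N-1$ members, take the other. Otherwise take one that omits a species with $a_k\ne0$.

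Number the species so that $1,2\notin S$, $a_1\neq0$ and $S\ne\{3\}$. This is possible because $N\ge4$. As $\phi$ tends to the appropriate infinity, the weights tend to weights $w^*$ supported on $S$, with $w_3^*<1$. Thus $\mathsf A_{w^*}$ also preserves reachability.

We first show that if $p_4=\dots=p_N=p$, then $p_3$ and $\psi$ can be reset to $p$. Every free $p_k$ equals 1 at $s=0$. After $\mathsf A_{w^*}$, the difference $p_3-\psi$ therefore vanishes at $s=0$, and $\|(p_3-\psi)/(1+s\tau)\|\to0$ as $\tau\to\infty$. So we may replace $p_3$ by $\psi=w_3^*p_3+(1-w_3^*)p$. Iteration gives the reset.

Now fix positive weights $w$, and put $w_0=w_1+w_2$ and $\theta=w_1/w_0$. Suppose all free entries equal $p$. Apply $\mathsf A_w$, $\mathsf R_{3,1}$ and $\mathsf A_w$ in turn. The result is

$$\psi=p-w_0(p-\theta)\Big(1+\frac{w_3s}{1+s}\Big).$$

Next apply $\mathsf R_{k,\tau}$ for all $k\ge4$, and reset. This multiplies $p-\theta$ by

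$$g(s)=1-\frac{w_0s\tau}{1+s\tau}\Big(1+\frac{w_3s}{1+s}\Big).$$

Repeating the cycle and using Lemma 2, we obtain

$$1+\eta_0(1-g^n)\in\mathcal K\quad(n=0,1,\dots),\qquad\eta_0=\eta(1-\theta)\ne0.\tag{7}$$

On the imaginary axis,

$$g(i\omega)=1+\frac{w_0\tau}{1+i\omega\tau}\left[\frac{w_3\omega^2}{1+\omega^2}-i\Big(\omega+\frac{w_3\omega^3}{1+\omega^2}\Big)\right].$$

If $2\tau<w_3/(1+\Omega^2)$, then $\operatorname{Re}g(i\omega)>1$ for $0<|\omega|\le\Omega$. For small $\tau$, the imaginary part is also strictly decreasing on $[-\Omega,\Omega]$. Fix such a $\tau$. Then $g$ maps the band injectively onto a smooth arc $\Gamma$. Apart from the point 1, this arc avoids both the closed unit disc and the real axis. The set $\{|\lambda|>1\}\setminus\Gamma$ is connected.

We work in the real Banach space of continuous functions on $[-\Omega,\Omega]$ with $F(-\omega)=\overline{F(\omega)}$. Suppose a continuous linear functional is nonnegative on all the functions (7). Represent it by a complex measure $m$ of total mass $m_0$, and let $b_n\ge0$ be its values on (7). For large $|\lambda|$,

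$$\sum_{n\ge0}\frac{b_n}{\lambda^{n+1}}=\frac{(1+\eta_0)m_0}{\lambda-1}-\eta_0\,\mathcal C(\lambda),\qquad\mathcal C(\lambda)=\int\frac{dm(\omega)}{\lambda-g(i\omega)}.$$

The right side is holomorphic near $(1,\infty)$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. The left side therefore converges for all $|\lambda|>1$.

By connectedness, $\mathcal C$ agrees off $\Gamma$ with a function holomorphic throughout $|\lambda|>1$. The arc has zero area, and the distribution $\bar\partial\mathcal C$ is $\pi$ times the image of $m$ under $g$. This image measure thus vanishes in $|\lambda|>1$. Hence $m=m_0\delta_0$, with $m_0=b_0\ge0$.

By the Hahn–Banach theorem, the closed cone generated by (7) contains every function that is nonnegative at 0. Apply this to $F(\omega)-iC\omega$, and then use Lemma 1. ∎

We turn to the propagation distance. The divergence anticipated in [6] does occur for sustained signals, and it can be approached through stable cables.

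**Theorem 2.** *Let the electrolyte be driven, with $N\ge3$, and let $G,\omega_0,q_0,\epsilon>0$. There are passive membranes $\mathcal Y_\nu=(1-\nu)\mathcal Y_0+\nu\mathcal Y_1$, $0\le\nu\le1$, with $|\mathcal Y_\nu(0)-G|<\epsilon$, and a number $\nu_*\in(0,1)$, such that:*

*(i) The cable is stable for $\nu<\nu_*$.*

*(ii) $\mathcal Y_{\nu_*}(i\omega_*)=-q_*^2$ for some $\omega_*,q_*$ within $\epsilon$ of $\omega_0,q_0$. In particular, $L(\omega_*)\to\infty$ as $\nu\uparrow\nu_*$.*

*(iii) For values $\nu>\nu_*$ arbitrarily close to $\nu_*$, the nonlinear system (2), (3) has nonconstant periodic travelling waves of small amplitude.*

*Proof.* We first build a delay line. Choose $a_1\ne0$ and $z_2\ne z_1$. Then $\theta=w_1/w_0$ takes every value in $(0,1)$ as the chamber potential varies.

Suppose all free entries equal $p$. Applying $\mathsf A_w$ and then every $\mathsf R_{k,\tau}$ multiplies $p-\theta$ by $1-w_0s\tau/(1+s\tau)$. This factor has modulus at most 1 in $\mathbb H$. Repeat it $n$ times with $\tau=T_0/(nw_0)$ and let $n\to\infty$. On bounded states we obtain the operation

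$$p\mapsto\theta+e^{-sT_0}(p-\theta).$$

Compositions of such operations give $1-p=s\hat\chi(s)$, where the hat denotes the Laplace transform. Here $\chi$ is any step function with values in $(0,1)$ on a bounded interval $[0,T_1]$, extended by zero. A final $\mathsf A_w$ with fixed weights gives $1-\psi=w_2+(1-w_0)s\hat\chi$. Since $\|s\hat\chi\|\le\|\chi\|_{L^1}$, Lemma 2 yields

$$1+\eta_1s\hat\chi\in\mathcal K\qquad\text{for all }\chi\in L^1(0,\infty)\text{ with }0\le\chi\le1,\tag{8}$$

where $\eta_1=\eta(1-w_0)/(1+\eta w_2)$ has the sign of $a_1$.

We may assume $\epsilon<\min(q_0,\omega_0/3)$. Put $P=G+iC\omega_0$. Let $\Delta$ be the closed disc that touches the real axis at $-q_0^2$ and has $P$ on its boundary. Let $P+Z$ be the opposite boundary point, and put $\Delta_\lambda=P+\lambda(\Delta-P)$.

Choose $\kappa\in(0,1)$ and then $d\in(0,\epsilon)$ so small that two conditions hold. The closed $2Cd$-neighbourhood of $\Delta_{1-\kappa}$ misses the real axis. That of $\Delta_{1+\kappa}$ meets the real axis only at points $-q^2$ with $|q-q_0|<\epsilon$. Let $U=\{|s-i\omega_0|<d\}$.

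With $\zeta=Z/(i\omega_0)$, take

$$\chi(T)=2\delta e^{-\delta T}\big[\,|\zeta|\operatorname{sgn}\eta_1+\operatorname{Re}(\zeta e^{i\omega_0T})\big],\qquad F_\lambda=G+Cs+\lambda s\hat\chi.$$

For small $\delta$, (8) shows that $F_\lambda-Cs\in\mathcal K$ for $0\le\lambda\le2$. By conjugation symmetry it suffices to consider $s\in\mathbb H$ with $\operatorname{Im}s\ge0$. There, uniformly,

$$F_\lambda(s)=G+Cs+\lambda Z\,\frac{\delta}{s-i\omega_0+\delta}+O(\delta).$$

The fraction lies in the disc with diameter $[0,1]$, and it traces the boundary circle as $s$ moves along the imaginary axis past $i\omega_0$. For small $\delta$ we conclude the following.

- Outside $U$, the distance from $F_\lambda(s)$ to $(-\infty,0]$ is at least a fixed positive multiple of $1+|s|$.
- Inside $U$, the value $F_\lambda(s)$ lies within $3Cd/2$ of $\Delta_\lambda$.
- $\operatorname{Im}F_{1+\kappa}$ is negative at some imaginary point of $U$, and every $\operatorname{Im}F_\lambda$ is positive at $i(\omega_0+d)$.

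Approximate $F_{1-\kappa}$ and $F_{1+\kappa}$ in norm using designs, and then approximate the designs by pores. Call the resulting admittances $\mathcal Y_0$ and $\mathcal Y_1$. By Lemma 1, for sufficiently close approximations all roots of all $\mathcal Y_\nu$ in this quadrant lie in $U$, and have $|q-q_0|<\epsilon$.

There is no root for $\nu=0$. For $\nu$ near 1, the intermediate value theorem gives a root. The set of $\nu$ with a root is closed, so it has a least element $\nu_*\in(0,1)$. A root with $\operatorname{Re}s>0$ would persist for smaller $\nu$, at fixed $q$, by Hurwitz's theorem. The roots at $\nu_*$ are therefore imaginary. This proves (i) and (ii).

For (iii), note that $\operatorname{Im}\mathcal Y_0(i\omega_*)>0$. Near $\omega_*$, the equation $\operatorname{Im}\mathcal Y_\nu(i\omega)=0$ thus defines an analytic function $\nu(\omega)\ge\nu_*$. It is not constant, since otherwise $\operatorname{Im}\mathcal Y_{\nu_*}$ would vanish on the whole axis. Choose $\omega$ near $\omega_*$ with $\nu'(\omega)\ne0$, and fix $\nu=\nu(\omega)$. The map $(\omega,q)\mapsto q^2+\mathcal Y_\nu(i\omega)$ then has a nondegenerate zero. No harmonic $in\omega$ with $n\ne\pm1$ is a root.

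We now use the functional-analytic form of the Hopf argument [19]. Seek solutions that are $2\pi$-periodic in $\vartheta=\omega T-qX$, with $V=V_0+v(\vartheta)$. Eliminate $\phi$ from (2) by Poisson's equation. In periodic parabolic Hölder spaces, the linearized pore equations are a compact perturbation of an invertible diffusion operator. They are injective by Fourier expansion and stability, and hence invertible. The implicit function theorem makes each current a smooth function $I_{\mathcal P}(\omega,v)\in C^{1/4}$ of $\omega$ and of small $v\in C^{2+1/4}$.

Equation (3) becomes

$$q^2v''-C\omega v'-\sum n_{\mathcal P}I_{\mathcal P}(\omega,v)=0.$$

Its linearization is Fredholm of index zero, with Fourier multipliers $-n^2q^2-\mathcal Y_\nu(in\omega)$. Substitute $v=\rho(\cos\vartheta+\tilde v)$, where $\tilde v$ has no first harmonics, and divide by $\rho$. At $\rho=0$, $\tilde v=0$, the derivative in $\tilde v$ is an isomorphism onto the functions without first harmonics. The derivative in $(\omega,q)$ is an isomorphism onto the first harmonics, by nondegeneracy. There is therefore a solution for every small $\rho$. ∎

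Zero frequency behaves differently. For $s=0$ and $v=1$, the function $\psi$ is the response of the local potential to a slow change of membrane voltage. We define the *overpotential* by

$$\sigma=\max\{\max\psi-1,\ -\min\psi\}.$$

It measures how far this response leaves the range of its boundary values. It obeys a bound that is independent of the structure of the pore, reminiscent of the minimum supply voltage of a CMOS inverter [20].

**Theorem 3.** *Consider any number of species, any pore, and any solution of (5) with $s=0$, $v=1$. If $\sigma>0$, then*

$$e^{a/2}>\Phi(\sigma):=\frac{\sqrt\sigma+\sqrt{2+4\sigma}}{\sqrt{1+\sigma}}.\tag{9}$$

*Thus $\sigma=0$ if $a\le\ln2$, and $\sigma$ is bounded in terms of $a$ alone if $a<\ln9$. If $a\le\ln(2+\sqrt5)$, then every $j_k$ is positive, so $Y(0)>0$.*

*These bounds are sharp. For each $a\in(\ln2,\ln9)$ there is a driven electrolyte of Ca²⁺, Na⁺, K⁺ and Cl⁻ in which stable pores approach equality in (9). If also $a>\ln(2+\sqrt5)$, this electrolyte admits a passive membrane with $\mathcal Y(0)<0$.*

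Together with Theorem 1, this identifies the limits of passive admittances on a band, for driven electrolytes with $N\ge4$. If $a\le\ln(2+\sqrt5)$, they are exactly the continuous functions with $F(0)\ge0$. As soon as one membrane has $\mathcal Y(0)<0$, they are all continuous functions with $F(0)$ real. For a monovalent ion at body temperature, the threshold is about 39 mV.

*Proof.* At $s=0$ each $j_k$ is constant. Let $\langle\psi\rangle_k$ be the mean of $\psi$ with weight $r_k$. Integrating (5) gives

$$R_kj_k=u_k^0-(u_k^0-u_k^1)\langle\psi\rangle_k.\tag{10}$$

At an interior point $x$, put $\xi=R_k^{-1}\int_0^xr_k$. Let $\psi_L$ and $\psi_R$ be the $r_k$-weighted means of $\psi$ to the left and right of $x$. Dropping the index $k$, we have $u=(1-\xi)u^0+\xi u^1$, and a second integration gives

$$p=\theta+t(\psi_R-\psi_L),\qquad\theta=\frac{u^0(1-\xi)}u,\qquad t=\frac{(u^0-u^1)\xi(1-\xi)}u.\tag{11}$$

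Reflecting the pore and replacing $\psi,p_k$ by $1-\psi,1-p_k$ preserves (11) and the linearized Poisson equation, with $u^0$ and $u^1$ exchanged. We may therefore assume that $\max\psi=1+\sigma$. This maximum is interior, and $f'\ge0$ there. By (5), some species has $p\ge1+\sigma$ at that point. Since $|\psi_R-\psi_L|<1+2\sigma$, equation (11) and Cauchy–Schwarz give

$$|u^0-u^1|(1+2\sigma)>\frac{\sigma u^0}{\xi}+\frac{(1+\sigma)u^1}{1-\xi}\ge\Big(\sqrt{\sigma u^0}+\sqrt{(1+\sigma)u^1}\Big)^2.\tag{12}$$

Put $\varrho=e^{|a_k|}$. For either sign of $a_k$, it follows that $(\varrho-1)(1+2\sigma)>(\sqrt{\varrho\sigma}+\sqrt{1+\sigma})^2$. Now use the identity

$$\big(\sqrt{\varrho\sigma}+\sqrt{1+\sigma}\big)^2+\big(\sqrt{\varrho(1+\sigma)}-\sqrt\sigma\big)^2=(\varrho+1)(1+2\sigma).$$

It yields $\sqrt{\varrho(1+\sigma)}-\sqrt\sigma>\sqrt{2+4\sigma}$, which proves (9). The function $\Phi$ increases from $\sqrt2$ to 3.

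If some $j_k\le0$, then (10) forces $a>0$ and $\sigma\ge1/(e^a-1)$. Substituting this in (9) gives $e^a-1>\sqrt{2e^a+2}$, which is equivalent to $e^a>2+\sqrt5$.

For sharpness we use two oppositely charged chambers, coupled as in a thyristor. From left to right, the design consists of:

1. a gap, then barriers for Ca, Cl and Na;
2. a chamber with $\phi=-H$, a gap, and a chamber with $\phi=H$;
3. barriers for K, Ca and Cl, then a gap.

Gaps and chambers have strength 1. For $k=\mathrm{Ca},\mathrm{Cl}$, the two barriers have strengths $\xi_kR_k$ and $(1-\xi_k)R_k$. Let $p_k$ denote the value between them, and define $\theta_k,t_k$ by (11). In the chambers, $p_{\rm Na}=0$ and $p_{\rm K}=v$.

Let $\alpha$ and $\beta$ be the values of $\psi$ to the left and right of the middle gap. Poisson's equation expresses $(\alpha,\beta)$ linearly through $(p_{\rm Ca},p_{\rm Cl},v)$, independently of $s$. As $H\to\infty$, calcium dominates the first chamber and chloride the second. This linear map therefore tends to $(\alpha,\beta)=(p_{\rm Ca},p_{\rm Cl})$. The remaining equations are

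$$g_k\big[p_k-\theta_kv-t_k(\beta-\alpha)\big]+s\,z_k^2\int hc_k(p_k-\psi)=0,\qquad k=\mathrm{Ca},\mathrm{Cl}.\tag{13}$$

Here $g_k=z_k^2u_k/[R_k\xi_k(1-\xi_k)]$ can be given any positive value by choosing $R_k$.

Suppose that $|t_{\rm Ca}|+|t_{\rm Cl}|<1$. Choose the $g_k$ so that $g_k|t_k|<1$ and $\sum1/g_k=1$. For $v=0$, multiply (13) by $\bar p_k$ and sum. By Poisson's equation the coefficient of $s$ is $\mathcal E$, a positive definite form in $(p_{\rm Ca},p_{\rm Cl})$. The remaining form has positive definite real part in the limit $H\to\infty$, because for nonzero $p$

$$\Big|\sum g_kt_k\bar p_k(p_{\rm Cl}-p_{\rm Ca})\Big|<(|p_{\rm Ca}|+|p_{\rm Cl}|)^2\le\sum g_k|p_k|^2.$$

For large $H$, the design is therefore stable, and its admittance is rational and $O(|s|)$ at infinity. At $s=0$, $v=1$, the pair $(\alpha,\beta)$ converges as $H\to\infty$ to the unique solution of

$$\alpha=\theta_{\rm Ca}+t_{\rm Ca}(\beta-\alpha),\qquad\beta=\theta_{\rm Cl}+t_{\rm Cl}(\beta-\alpha).\tag{14}$$

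Neither stability nor $(\alpha,\beta)$ depends on $R_{\rm Na}$ or $R_{\rm K}$.

Given $a\in(\ln2,\ln9)$, take $a_{\rm Cl}=a_{\rm K}=a$ and $a_{\rm Ca}=a_{\rm Na}=-a$. Then $|t_k|\le\tanh(a/4)<1/2$. Define $\sigma$ by $\Phi(\sigma)=e^{a/2}$. Choose $\xi_{\rm Cl}$ to give equality in the Cauchy–Schwarz step of (12), so that $1+\sigma=\theta_{\rm Cl}+t_{\rm Cl}(1+2\sigma)$. With $\xi_{\rm Ca}=1-\xi_{\rm Cl}$ we have $\theta_{\rm Ca}=1-\theta_{\rm Cl}$ and $t_{\rm Ca}=-t_{\rm Cl}$. The solution of (14) is then $\alpha=-\sigma$, $\beta=1+\sigma$. By Lemma 1, (9) is sharp.

If $e^a>2+\sqrt5$, then $\sigma>1/(e^a-1)$. By (10), both $j_{\rm Na}$ and $j_{\rm K}$ are negative for large $H$. Sodium and potassium carry opposite resting currents, so we can let $R_{\rm Na},R_{\rm K}\to0$ while keeping the total resting current zero. Then $Y(0)\to-\infty$, and Lemma 1 completes the proof. ∎

Finally, we consider the electrolyte of a neuron. A *quasi-active* admittance is a function $F=Cs+F_0(s)$, where $F_0$ is real rational and bounded in $\mathbb H$. Every linearized Hodgkin–Huxley-type membrane has this form [3]. As before, it is called stable if it takes no value in $(-\infty,0]$ on $\mathbb H$.

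**Theorem 4.** *Consider an electrolyte of Ca²⁺, Na⁺, K⁺ and Cl⁻ with $a_{\rm Ca},a_{\rm Na}<0<a_{\rm K}$ and*

$$\tfrac12e^{|a_{\rm Ca}|/2}>1+\frac1{e^{a_{\rm K}}-1}+\frac1{e^{|a_{\rm Na}|}-1}.\tag{15}$$

*Every stable quasi-active admittance is the limit, locally uniformly in $\mathbb H$, of admittances of stable passive cables. With $C=1$, this includes equation (1) for every $\gamma>0$.*

For example, take $V_0=-65$ mV at 37 °C. Let the inside and outside concentrations, in mM, be $10^{-4}$ and 2 for Ca, 12 and 145 for Na, and 140 and 4 for K. The left side of (15) is then about 800, and the right side about 1.5.

*Proof.* Use the two-chamber design. Put $B=e^{|a_{\rm Ca}|/2}$ and $\xi_{\rm Ca}=1/(B+1)$. Then $\theta_{\rm Ca}=1/(B+1)$ and $t_{\rm Ca}=-(B-1)/(B+1)$. As $\xi_{\rm Cl}\to0$, we have $\theta_{\rm Cl}\to1$ and $t_{\rm Cl}\to0$. The condition for stability thus holds, and (14) gives $\beta\to1$ and $\alpha\to1-B/2$. By (10) and (15),

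$$\frac{j_{\rm K}}{J_{\rm K}}+\frac{j_{\rm Na}}{|J_{\rm Na}|}\longrightarrow\frac1{e^{a_{\rm K}}-1}+\frac1{e^{|a_{\rm Na}|}-1}+1-\frac B2<0.$$

Taking $R_{\rm Na}$ and $R_{\rm K}$ small as before, we obtain a stable design with zero resting current and $Y(0)<0$.

Replacing $h,b$ by $\lambda h,b/\lambda$ changes $Y(s)$ into $Y(\lambda s)$. Since $|Y(s)-Y(0)|\le M|s|$ in $\mathbb H$, letting $\lambda\to0$ shows that $-1\in\mathcal K$. Now use (8) twice, with potassium and then sodium as species 1. This gives both signs of $\eta_1$. The closed cone $\mathcal K$ therefore contains $A+s\hat\chi$ for every real $A$ and every real $\chi\in L^1$.

The function $(F_0(s)-F_0(0))/s$ is rational, vanishes at infinity and has no poles in $\mathbb H$. It is thus the Laplace transform of an $L^1$ function, and $F_0\in\mathcal K$. If $F$ is stable, its distance from $(-\infty,0]$ is at least a positive multiple of $1+|s|$. Close approximations in norm therefore have no roots. By Lemma 1, the same holds after the designs are replaced by pores. ∎

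In summary, electrodiffusion through rigid charged pores supports the proposal of [6] in a strong form. With at least three species, a passive dendrite can be made resonant if and only if its ions are out of equilibrium. With at least four, an arbitrarily small driving force leaves only the sign at zero frequency as a constraint on a bounded band. Reversing that sign costs more than $k_BT\ln(2+\sqrt5)$. Under the neuronal condition (15), a small-signal measurement of finite bandwidth and accuracy on a stable cable cannot by itself demonstrate gating.

These results concern the full class of pores (2). The constructions use large contrasts in cross-section, fixed charge and species-dependent diffusivity, and we do not claim that biological channels have such profiles. We have not determined whether two species suffice for Theorem 2, the least driving force for the conclusion of Theorem 4, or the stability of the nonlinear waves.

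---

[1] W. Rall, Branching dendritic trees and motoneuron membrane resistivity. *Exp. Neurol.* **1**, 491 (1959).

[2] B. Hutcheon and Y. Yarom, Resonance, oscillation and the intrinsic frequency preferences of neurons. *Trends Neurosci.* **23**, 216 (2000).

[3] C. Koch, Cable theory in neurons with active, linearized membranes. *Biol. Cybern.* **50**, 15 (1984).

[4] N. Qian and T. J. Sejnowski, An electro-diffusion model for computing membrane potentials and ionic concentrations in branching dendrites, spines and axons. *Biol. Cybern.* **62**, 1 (1989).

[5] C. Bédard and A. Destexhe, A modified cable formalism for modeling neuronal membranes at high frequencies. *Biophys. J.* **94** (2008); arXiv:0705.3759.

[6] I. A. Lazarevich and V. B. Kazantsev, Dendritic signal transmission induced by intracellular charge inhomogeneities. arXiv:1308.0821 (2013).

[7] K. S. Cole, Electrodiffusion models for the membrane of squid giant axon. *Physiol. Rev.* **45**, 340 (1965).

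[8] M. C. Mackey, Admittance properties of electrodiffusion membrane models. *Math. Biosci.* **25**, 67 (1975).

[9] J. Song, E. Khoo and M. Z. Bazant, Electrochemical impedance of electrodiffusion in charged medium under dc bias. arXiv:1905.08643 (2019).

[10] T. M. Kamsma, W. Q. Boon, T. ter Rele, C. Spitoni and R. van Roij, Iontronic neuromorphic signalling with conical microfluidic memristors. arXiv:2301.06158 (2023).

[11] H. Gajewski, On uniqueness and stability of steady-state carrier distributions in semiconductors. In *Equadiff 6* (Brno, 1986), p. 209.

[12] F. Alabau, *Trans. Amer. Math. Soc.* **348**, 823 (1996); **350**, 4709 (1998).

[13] B. Eisenberg and W. Liu, Poisson–Nernst–Planck systems for ion channels with permanent charges. *SIAM J. Math. Anal.* **38**, 1932 (2007).

[14] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, Berlin, 2012).

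[15] M. Burger and R. Pinnau, Fast optimal design of semiconductor devices. *SIAM J. Appl. Math.* **64**, 108 (2003).

[16] C. T. Sah, The equivalent circuit model in solid-state electronics III. *Solid-State Electron.* **13**, 1547 (1970).

[17] H. Epstein, Synthesis of passive RC networks with gains greater than unity. *Proc. IRE* **39**, 833 (1951).

[18] N. S. Feldman and P. J. McGuire, A convex Stone–Weierstrass theorem & applications. arXiv:1510.08878 (2015).

[19] M. G. Crandall and P. H. Rabinowitz, The Hopf bifurcation theorem in infinite dimensions. *Arch. Rational Mech. Anal.* **67**, 53 (1977).

[20] R. M. Swanson and J. D. Meindl, Ion-implanted complementary MOS transistors in low-voltage circuits. *IEEE J. Solid-State Circuits* **7**, 146 (1972).
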